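# Measuring a body with a grid thrown at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cubic grid with $N$ vertices per unit volume is thrown at random onto a body in $\mathbb R^d$, and we record, without noise, which vertices fall inside. Suppose the boundary lies in a known Hölder class of order $\gamma$, and put $k=d-1$. For $\gamma\ge2$ we show that the minimax mean absolute error for the volume has exact order $N^{-(\gamma+k)/(\gamma+2k)}$. Counting vertices is therefore rate-optimal for $\gamma=2$ and for no larger $\gamma$. For surface area the exact order is $N^{-(2\gamma-2)/(\gamma+k)}$ when $1<\gamma\le\gamma_d$, where $\gamma_2=\sqrt5$; for larger $\gamma$ our bounds do not match. For smooth boundary integrals satisfying two nondegeneracy conditions, the exact order is the larger of these two rates, for every $\gamma>1$. No other placement of a single grid improves these exact orders. A second, independent throw gives the rate $N^{-(2\gamma+k)/(2\gamma+2k)}$, for volume if $\gamma\ge2$ and for surface area if $\gamma\ge(d+3)/2$. This is optimal among all nonsequential designs with $O(N)$ points.

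*Key words and phrases.* Digital image, Diophantine approximation, grid, lattice point count, minimax rate, perimeter, stereology, volume.

## 1. Introduction

Throw a cubic grid of edge width $n^{-1}$ at random onto a body $K\subset\mathbb R^d$. Call a vertex black if it falls in $K$, and white otherwise. Write $N=n^d$ and $k=d-1$. The classical way to measure the volume of $K$ is to count the black vertices and divide by $N$. For a smooth body the root mean square error of the count is $O(n^{-(d+1)/2})$ [Kendall (1948), Brandolini, Hofmann and Iosevich (2003)]. The count ignores the pattern of colors, however, and Hall and Raimondo (1997) showed that the pattern locates a randomly placed line to within a small fraction of the edge width. We ask how accurately the pattern determines volume, surface area and other integrals over the boundary.

We assume that the colors are free of noise and that the boundary lies in a known Hölder class of order $\gamma>1$. Accuracy is measured by minimax mean absolute error. The answers involve three exponents,
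$$
\alpha_1=\frac{2\gamma-2}{\gamma+k},\qquad \alpha_2=\frac{\gamma+k}{\gamma+2k},\qquad \alpha_3=\frac{2\gamma+k}{2\gamma+2k}. \tag{1.1}
$$
With one grid, the optimal rate for volume is $N^{-\alpha_2}$ when $\gamma\ge2$. For a nondegenerate boundary integral, such as surface area with a nonconstant smooth weight, it is $N^{-\min(\alpha_1,\alpha_2)}$ for every $\gamma>1$. The two exponents cross at
$$
\gamma_d=2-d+\{d^2+(d-1)^2\}^{1/2}.
$$
Unweighted surface area obeys the same upper bound, which we show to be sharp for $\gamma\le\gamma_d$. With two grids, the optimal rate is $N^{-\alpha_3}$ for volume when $\gamma\ge2$, and for surface area when $\gamma\ge(d+3)/2$. In the plane the exact orders are as follows; the count has error $n^{-3/2}$.

| | One grid | Two grids |
|---|---|---|
| Area | $n^{-(2\gamma+2)/(\gamma+2)}$, for $\gamma\ge2$ | $n^{-(2\gamma+1)/(\gamma+1)}$, for $\gamma\ge2$ |
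| Perimeter | $n^{-4(\gamma-1)/(\gamma+1)}$, for $1<\gamma\le\sqrt5$ | $n^{-(2\gamma+1)/(\gamma+1)}$, for $\gamma\ge5/2$ |

The first two exponents reflect two arithmetic properties of a grid. A flat face in a typical direction meets the vertices so evenly that no short ripple on it is sampled twice, and so the wavelength of the ripple cannot be seen. This gives $\alpha_1$. A slightly curved face, on the other hand, is likely to be tangent somewhere to a rational direction of small height. There it runs between two layers of vertices, and a comparatively large bump can be hidden. This gives $\alpha_2$.

To attain these rates we correct a pilot estimate by counting its errors on the grid. The difficulty is that the pilot comes from the same grid. Splitting the sample does not make the two independent, since a few vertices determine the positions of all the others. We show instead that the dependence costs only a bounded number of grid cells per smoothing window.

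The error of the count has a large literature, surveyed by Schlie (2026). For the standard digital length estimators, errors of order $n^{-1}$ have been proved and errors of order about $n^{-4/3}$ observed; see Coeurjolly, Lachaud and Roussillon (2012). Our results show that $n^{-4/3}$ is optimal for curves of bounded curvature, and that a thrown grid gives $O(n^{-8/5})$ when $\gamma=3$. Recovery of the boundary itself from a grid was studied by Hall and Raimondo (1997, 1998), using local linear methods, and by Bárány and Matoušek (2005) for convex bodies. Cheng, Lebowitz and Major (1994) found the variance of the count in a thin, randomly shifted convex annulus. Our Lemmas 4.1 and 4.2 are relatives of these results.

For independent sample points the exponent $\alpha_3$ is well known; see Korostelev and Tsybakov (1993), Gayraud (1997) and, for $\gamma=2$, Arias-Castro, Pateiro-López and Rodríguez-Casal (2016). Kim and Korostelev (2000) treat other smooth functionals. Our two-grid estimator adapts the sample splitting used in that literature, and the lower bound $N^{-\alpha_3}$ is proved by its standard argument. We also borrow one-step correction from semiparametric theory [Bickel, Klaassen, Ritov and Wellner (1993)] and telescoping from multilevel Monte Carlo [Giles (2008)].

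Section 2 treats one grid and Section 3 treats two. All proofs of theorems are in Section 4.

## 2. Measuring with one grid

*2.1. Model for the body and the grid.* Let $d\ge2$. A *thrown grid* is the set
$$
\mathcal G=n^{-1}U(\mathbb Z^d+\tau),
$$
where $U$ is a uniform random rotation and $\tau$ is independent of $U$ and uniform on $[0,1)^d$. Its distribution is invariant under rigid motions. We observe $\mathcal G$ and $K\cap\mathcal G$.

For $s>0$, let $\ell$ be the largest integer strictly less than $s$. Let $\|u\|_{(s)}$ be the sum of the supremum norms of $u,\nabla u,\dots,\nabla^\ell u$ and the Hölder constant of order $s-\ell$ of $\nabla^\ell u$. The class $\mathcal K=\mathcal K(\gamma,L)$ consists of the sets $K=\{u\ge0\}$ contained in the ball $B(0,L)$, where $\|u\|_{(\gamma)}\le L$ and $|\nabla u|\ge1/L$ on $\{u=0\}$. These sets need not be convex or connected.

*2.2. Boundary integrals.* Let $F(z,\nu)$ be infinitely differentiable on $\mathbb R^d\times(\mathbb R^d\setminus\{0\})$, and positively homogeneous of degree 1 in $\nu$. We wish to estimate
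$$
\Phi(K)=\int_{\partial K}F\{z,\nu(z)\}\,dS(z),
$$
where $\nu(z)$ is the outer unit normal. Consider two conditions:

(C$_1$) the Hessian $\nabla_\nu^2F$ is not identically zero;

(C$_2$) $\sum_i\partial^2F/\partial z_i\partial\nu_i$ is not identically zero.

The expression in (C$_2$) is the first variation of $\Phi$ at a flat face. If (C$_1$) fails, then $F$ is linear in $\nu$. The divergence theorem then shows that $\Phi(K)=\int_Kf$ is a *weighted volume*, and (C$_2$) says that $f\not\equiv0$. Surface area has $F=|\nu|$ and satisfies only (C$_1$). A weighted surface area, $F=f(z)|\nu|$ with $f$ nonconstant, satisfies both.

*2.3. Main results.* Put
$$
R_1=\inf_{\hat\Phi}\sup_{K\in\mathcal K}E|\hat\Phi-\Phi(K)|,
$$
the infimum being over all estimators based on one thrown grid. The symbols $\lesssim$ and $\asymp$ refer to large $n$, with constants depending only on $d,\gamma,L$ and $F$.

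**THEOREM 2.1.** *Let $\gamma>1$, and let $L$ be sufficiently large, depending on $d,\gamma$ and $F$.*

*(a) If* (C$_1$) *fails,* (C$_2$) *holds and $\gamma\ge2$, then $R_1\asymp N^{-\alpha_2}$.*

*(b) If* (C$_1$) *and* (C$_2$) *both hold, then $R_1\asymp N^{-\min(\alpha_1,\alpha_2)}$.*

*(c) If* (C$_1$) *holds and* (C$_2$) *fails, then*
$$
N^{-\min(\alpha_1,\alpha_3)}\lesssim R_1\lesssim N^{-\min(\alpha_1,\alpha_2)}.
$$
*In particular, $R_1\asymp N^{-\alpha_1}$ for $1<\gamma\le\gamma_d$.*

*The lower bounds remain true for every distribution of $(U,\tau)$ that does not depend on $K$, including a fixed placement.*

Note that $\alpha_2<\alpha_3$, that $\alpha_1<\alpha_3$ exactly when $\gamma<(d+3)/2$, and that $2<\gamma_d<(d+3)/2$.

REMARK 2.1 (The count). If $K$ is a ball, the mean absolute error of the count is at least the modulus of any one of its Fourier coefficients in $\tau$. For a suitable radius in $[1,2]$, the first coefficient has order $n^{-(d+1)/2}$. This equals $N^{-\alpha_2}$ when $\gamma=2$, and exceeds it by a power of $N$ when $\gamma>2$.

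REMARK 2.2 (Mean squared error). The improvement over the count cannot be detected by variance calculations. Take a body with a flat face. With probability $\gtrsim n^{-k}$, a grid axis is within angle $c/n$ of the normal to the face and no vertex is within $c/n$ of the face. A smooth bump of height $c/n$ then changes no color. Thus every one-grid volume estimator has maximal mean squared error $\gtrsim n^{-d-1}$, whatever the value of $\gamma$.

REMARK 2.3 (Limitations). We have not determined the order of $R_1$ in case (c) when $\gamma>\gamma_d$. Our estimators use $\gamma$ and $L$, and we do not study their computational cost.

## 3. Measuring with two grids

*3.1. An unbiased volume estimator.* Let $\mathcal G'$ be a second thrown grid, independent of $\mathcal G$. Let $\hat K$ be any member of $\mathcal K$ that reproduces the colors on $\mathcal G$. (All such choices are made measurably.) For a weighted volume put
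$$
\tilde\Phi=\int_{\hat K}f+N^{-1}\sum_{z\in\mathcal G'}f(z)\{1_K(z)-1_{\hat K}(z)\}. \tag{3.1}
$$
For a general $\Phi$, the weight in the sum is replaced by a smoothed first variation of $\Phi$ at $\hat K$.

*3.2. Optimality among designs.* By a *design* we mean a random set of points at which colors are observed, with a distribution that does not depend on $K$.

**THEOREM 3.1.** *(a) If $\Phi$ is a weighted volume and $\gamma\ge2$, then (3.1) is unbiased and has standard deviation $O(N^{-\alpha_3})$, uniformly over $\mathcal K$. If $\gamma\ge(d+3)/2$, then every $\Phi$ has a two-grid estimator with mean absolute error $O(N^{-\alpha_3})$, uniformly over $\mathcal K$.*

*(b) Let $\gamma\ge2$, let* (C$_1$) *or* (C$_2$) *hold, and let $L$ be sufficiently large. For every design with an expected number $O(N)$ of points in $B(0,L)$, every estimator has maximal mean absolute error at least a constant multiple of $N^{-\alpha_3}$.*

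For volume with $\gamma\ge2$, therefore, the second throw gains a power of $N$, and any fixed number of further throws gains only a constant factor.

## 4. Proofs

Write $z=(x,y)\in\mathbb R^k\times\mathbb R$, and similarly $\xi=(\xi',\xi_d)$. For a function $G$ of $x$, let $1_G$ be the indicator of $\{y\le G(x)\}$. Put
$$
Q(f)=N^{-1}\sum_{z\in\mathcal G}f(z),\qquad D(f)=Q(f)-\int f,\qquad t(h)=Nh^{\gamma+k}.
$$
Let $h_0$ and $h_*$ be powers of 2 within a factor 2 of $N^{-1/(\gamma+k)}$ and $N^{-1/(\gamma+2k)}$, respectively. Let $h_1$ be a small fixed power of 2. Sums over bandwidths run through powers of 2.

**PROOF OF THEOREM 2.1.** We first reduce the upper bounds to a problem about graphs. Fix a small $r>0$ and a finite smooth partition of unity $\{\psi_a\}$ on $B(0,L)$, with $\psi_a$ supported in $B(z_a,r)$. Then $\Phi=\sum\Phi_a$, where $\Phi_a$ has integrand $\psi_aF$. For a weighted volume take instead $\Phi_a=\int_K\psi_af$.

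Let $B_i=\{|x|\le ir\}$, and let $\mathcal H$ be the class of $g:\mathbb R^k\to\mathbb R$ with
$$
\|g\|_{(\gamma)}\le L',\qquad |g|\le4r,\qquad |\nabla g|\le1/20 .
$$
A *chart* is a system of coordinates centered at some $z_a$, with orientation taken from a fixed, fine, finite net of rotations. It is *valid* for $K$ if $K$ agrees in $B_4\times[-5r,5r]$ with $\{y\le g(x)\}$ for some $g\in\mathcal H$.

Every boundary point of a member of $\mathcal K$ has vertices of both colors within distance $O(1/n)$. Hence $\partial K$ and $\partial\hat K$ are within $O(1/n)$ of each other. If $\partial\hat K$ misses $B(z_a,2r)$, then $\Phi_a(K)=\Phi_a(\hat K)$. Otherwise choose a chart whose $y$ axis is close to an outer normal of $\hat K$ in that ball. Over distances $O(r)$, the normals of either body vary by $O(r^{\min(\gamma-1,1)})$. So for large $n$ the normals of $K$ are close to this axis too. The implicit function theorem and a smooth cutoff show that the chart is valid for both bodies, if $r$ is small and $L'$ is large.

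The chart is chosen from the data, but the total error is at most the sum of the errors over the finitely many charts valid for $K$. It therefore suffices to treat the following problem. A function $g\in\mathcal H$ is fixed, and $1_g$ is observed at all vertices with $x\in B_4$. We must estimate either $\int\psi1_g$, where $\psi=\psi_af$, or
$$
J(g)=\int\tilde F(x,g,\nabla g)\,dx,\qquad \tilde F(x,y,p)=\psi_a(x,y)F\{(x,y),(-p,1)\}.
$$
If $G$ has Lipschitz gradient, let
$$
\Lambda_G=\tilde F_y(x,G,\nabla G)-\operatorname{div}\{\tilde F_p(x,G,\nabla G)\},
$$
which is supported in $B_1$. For $G$ and $G'$ bounded in $C^1$, Taylor's formula gives
$$
J(G')=J(G)+\int\Lambda_G\,(G'-G)+O\big(\|G'-G\|_{H^1(B_1)}^2\big). \tag{4.1}
$$

We shall use wavelet projections. Let $\varphi$ be a tensor product of compactly supported orthonormal scaling functions, of class $C^3$ and reproducing polynomials of degree at most $\gamma$ [Daubechies (1992)]. For $j\in\mathbb Z^k$ put
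$$
b_j(x)=\varphi(x/h-j),\qquad \Pi_hu=\sum_j\Big(h^{-k}\int ub_j\Big)b_j .
$$
Then $\sum b_j=1$, $\Pi_h$ is an orthogonal projection, and $\Pi_{2h}\Pi_h=\Pi_{2h}$. The value of $\Pi_hu$ at $x$ depends only on $u$ within $O(h)$ of $x$. Locally, $\Pi_h$ is uniformly bounded in the supremum, $C^1$ and $H^1$ norms. Subtracting a Taylor polynomial shows that
$$
\|\nabla^i(\Pi_hu-u)\|_\infty\lesssim h^{s-i}\|u\|_{(s)},\qquad 0<s\le\gamma,\quad 0\le i\le\min(2,s). \tag{4.2}
$$

We need three lemmas. Call $\hat g\in\mathcal H$ *consistent* if $1_{\hat g}=1_g$ at all vertices with $x\in B_4$.

**LEMMA 4.1.** *Let $G_0,G_1$ be functions on the unit ball of $\mathbb R^k$ with $|\nabla G_i|\le1/10$ and $\|G_i\|_{(2)}\le A$. Put $\Delta=G_1-G_0$. Let $\psi\in C^1(\mathbb R^d)$ vanish for $|x|\ge1$, and put $\Psi_0(x)=\sup_y|\psi|$ and $\Psi_1(x)=\sup_y|\nabla\psi|$. Then, for all real $n\ge1$,*
$$
E\,D\{\psi(1_{G_1}-1_{G_0})\}^2\le\frac{C(d,A)}N\int\big\{\Psi_0^2(|\Delta|+|\nabla\Delta|^2)+\Psi_1^2\Delta^2\big\}\,dx .
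$$

**LEMMA 4.2.** *Let $\gamma>1$. For each $x\in B_3$ there is a random variable $H(x)\in(0,1]$ with $P\{H(x)>h\}\lesssim1/t(h)$ and the following property. For every consistent $\hat g$ and every $h\ge H(x)$,*
$$
|\hat g-g|\lesssim h^\gamma\quad\text{and}\quad|\nabla(\hat g-g)|\lesssim h^{\gamma-1}\qquad\text{on }B(x,h).
$$

Summing the tail bound over scales gives $EH^s\lesssim h_0^s$ for $0<s<\gamma+k$. It also gives
$$
E(H^\gamma;H>h)\lesssim\frac1{Nh^k},\qquad E(H^{2\gamma-2};H>h)\lesssim m(h):=\frac1N\sum_{h\le h'\le1}(h')^{\gamma-2-k}. \tag{4.3}
$$

**LEMMA 4.3.** *Let $\gamma\ge2$, and let $h\le h_1$ be a power of 2. Let $\psi$ be a fixed function bounded in $C^1$, and put $I_j(G)=h^{-k}\int\psi b_j(1_G-1_0)$. There are estimators $\hat I_j$ such that, for all nonrandom $a_j\in[-1,1]$,*
$$
E\Big|h^k\sum_{hj\in B_2}a_j\{\hat I_j-I_j(g)\}\Big|\lesssim\Big(\frac{h^\gamma}N\Big)^{1/2}+\frac1{Nh^k}. \tag{4.4}
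$$
*When $\psi\equiv1$, the function $\hat G_h=\sum\hat I_jb_j$ is uniformly bounded in $C^1$, and*
$$
E\|\hat G_h-\Pi_hg\|^2_{H^1(B_2)}\lesssim m(h). \tag{4.5}
$$

**PROOF OF LEMMA 4.1.** Put $f=\psi(1_{G_1}-1_{G_0})$ and $e(s)=\exp(2\pi is)$. Given $U$, the sum $Q(f)$ is periodic in $\tau$, with Fourier coefficients $\hat f(nUv)$. As in Kendall (1948), Parseval's identity yields
$$
ED(f)^2=\sum_{v\in\mathbb Z^d\setminus\{0\}}\int|\hat f(n|v|\omega)|^2\,d\omega, \tag{4.6}
$$
where $d\omega$ is the uniform distribution on the unit sphere. Define
$$
T_Gb(\xi)=\int b(x)\,e\{-\xi'\cdot x-\xi_dG(x)\}\,dx .
$$
With $G_s=G_0+s\Delta$ and $\psi_s(x)=\psi\{x,G_s(x)\}$, we have
$$
\hat f=\int_0^1T_{G_s}(\psi_s\Delta)\,ds. \tag{4.7}
$$
Call $\omega$ *steep* if $|\omega'|\le|\omega_d|$, and *shallow* otherwise. Below, $G$ is any of the $G_s$, and $\lambda\ge1$.

*Steep directions.* We claim that
$$
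\int_{\rm steep}|T_Gb(\lambda\omega)|^2d\omega\lesssim\lambda^{-k}\|b\|_2^2. \tag{4.8}
$$
Majorize the indicator of the steep set by a smooth function supported in $|\omega'|\le2|\omega_d|$. Expand the square, and use $\omega'$ as a coordinate on each hemisphere. The phase $\omega'\cdot(x-\tilde x)+\omega_d\{G(x)-G(\tilde x)\}$ has $\omega'$-gradient of length at least $0.8|x-\tilde x|$, and all its derivatives are $O(|x-\tilde x|)$. Integration by parts in $\omega'$ bounds the kernel by $C(1+\lambda|x-\tilde x|)^{-d}$. Schur's test now gives (4.8).

Split $f$ according to whether $|\Delta(x)|\le1/\lambda$. On that set use (4.7). On its complement $S$, integrate by parts in $y$. The contribution of $S$ to $\hat f$ is $(-2\pi i\xi_d)^{-1}$ times
$$
T_{G_1}(\psi_1 1_S)-T_{G_0}(\psi_0 1_S)-\int_0^1T_{G_s}\{(\partial_y\psi)_s\Delta 1_S\}\,ds .
$$
Hence, by (4.8),
$$
\int_{\rm steep}|\hat f(\lambda\omega)|^2d\omega\lesssim\lambda^{-k}\int\Psi_0^2\min(|\Delta|,\lambda^{-1})^2+\lambda^{-k-2}\int\Psi_1^2\Delta^2 .
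$$
There are $O(l^k)$ vectors $v$ with $l\le|v|<l+1$. So the steep part of (4.6) is at most a constant multiple of
$$
n^{-k}\int\Psi_0^2\sum_{l\ge1}\min\{|\Delta|,(nl)^{-1}\}^2+n^{-k-2}\int\Psi_1^2\Delta^2\lesssim\frac1N\int(\Psi_0^2|\Delta|+\Psi_1^2\Delta^2).
$$

*Shallow directions.* We first show that, for $a\in L^2$ supported in the unit ball,
$$
\sum_{v\ne0}(n|v|)^{-2}\int|T_Ga(n|v|\omega)|^2d\omega\lesssim N^{-1}\|a\|_2^2. \tag{4.9}
$$
The function $T_Ga$ is the Fourier transform of a measure supported in a fixed ball. Thus $|T_Ga|^2\lesssim|T_Ga|^2*|\zeta|$ for a fixed Schwartz function $\zeta$. The left side of (4.9) is therefore $\lesssim\int|T_Ga(\xi)|^2w(\xi)\,d\xi$, where
$$
w(\xi)=\sum_{v\ne0}(n|v|)^{-k-2}\big(1+\big||\xi|-n|v|\big|\big)^{-2}.
$$
Group the $v$ into unit shells as before, and treat $l\ge|\xi|/(4n)$ and $l<|\xi|/(4n)$ separately. This gives
$$
w(\xi)\lesssim n^{-k-2}\sum_{l\ge1}l^{-2}\{1+\operatorname{dist}(|\xi|,[nl,nl+n])\}^{-2}\lesssim n^{-k-2}(1+|\xi_d|/n)^{-2}.
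$$
By Plancherel's theorem, $\int|T_Ga|^2d\xi'=\|a\|_2^2$ for each $\xi_d$. Integrating over $\xi_d$ proves (4.9).

Now let $b=\psi_s\Delta$ and $\phi(x)=\omega'\cdot x+\omega_dG(x)$. For shallow $\omega$ we have $|\nabla\phi|\ge0.6$. Integration by parts in $x$ gives
$$
T_Gb(\lambda\omega)=(2\pi i\lambda)^{-1}T_G\{a(\cdot,\omega)\}(\lambda\omega),\qquad a=\operatorname{div}\big(b\nabla\phi/|\nabla\phi|^2\big).
$$
On a neighborhood in $\mathbb R^d$ of the shallow set, $a$ and its $\omega$-derivatives are $O(|b|+|\nabla b|)$. Cut $a$ off smoothly in $\omega$ and expand it in a Fourier series on $[-2,2]^d$. For shallow $\omega$ we obtain
$$
a(x,\omega)=\sum_l a_l(x)e(l\cdot\omega/4),\qquad \sum_l\|a_l\|_2\lesssim\|b\|_2+\|\nabla b\|_2 .
$$
By (4.7), (4.9) and Minkowski's inequality, the shallow part of (4.6) is $\lesssim N^{-1}\sup_s\|\psi_s\Delta\|_{H^1}^2$. Finally, $|\nabla(\psi_s\Delta)|\lesssim\Psi_0|\nabla\Delta|+\Psi_1|\Delta|$, and $\Delta$ is bounded. $\square$

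**PROOF OF LEMMA 4.2.** Let $h\le h_1$ and $\Delta=\hat g-g$. On $B(x,h)$, each of $g$ and $\Delta$ is within $C_0h^\gamma$ of its Taylor polynomial at $x$. Let $P$ be the Taylor polynomial of $g$.

By Markov's inequality, a polynomial of bounded degree has at least half its maximum modulus over $B(x,h)$ throughout some sub-ball of radius $ch$. This sub-ball may be taken from a fixed family of $O(1)$ balls. So if $\sup_{B(x,h)}|\Delta|>C_1h^\gamma$ with $C_1$ large, then $|\Delta|\ge(2C_0+1)h^\gamma$ on a ball of the family. Over that ball, one of the slabs
$$
C_0h^\gamma<\pm(y-P)<(C_0+1)h^\gamma
$$
lies between the graphs of $g$ and $\hat g$. By consistency it contains no vertex.

Call $h$ *good* if each of these $O(1)$ nonrandom slabs contains a vertex. Magnify the picture by $1/h$ about $(x,g(x))$. Then $n$ becomes $nh$, and each slab has thickness $h^{\gamma-1}$. Take for $\psi$ a nonnegative bump in $x$ supported over the slab. The weighted grid sum over the slab has mean $\asymp h^{\gamma-1}$. If $nh\ge1$, Lemma 4.1 shows that its variance is $\lesssim(nh)^{-d}h^{\gamma-1}$. Chebyshev's inequality gives
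$$
P(h\text{ is not good})\lesssim(nh)^{-d}h^{1-\gamma}=1/t(h).
$$
If $nh<1$, this bound is trivial.

Let $H(x)$ be the least power of 2 such that it and all larger powers of 2 up to $h_1$ are good. Put $H(x)=1$ if $h_1$ is not good. The tail bound follows by summing a geometric series. At a good scale, $|\Delta|\le C_1h^\gamma$ on $B(x,h)$, and Markov's inequality for the Taylor polynomial of $\Delta$ gives $|\nabla\Delta|\lesssim h^{\gamma-1}$. Intermediate values of $h$ are handled by rounding up. For $h>h_1$ the bounds follow from $\|\Delta\|_{(\gamma)}\le2L'$. $\square$

**PROOF OF LEMMA 4.3.** Put $\rho=h^\gamma$, $t=t(h)$ and $\theta_j=h^{-k}\int gb_j$. Let $M$ be a smooth distribution function with $M'$ supported in $[-1,1]$. For a coefficient sequence $\eta$, put $G_\eta=\sum\eta_jb_j$, and define the blurred image
$$
W_\eta(x,y)=M[\{G_\eta(x)-y\}/\rho]=\int M'(s)\,1_{G_\eta-s\rho}\,ds .
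$$
The statistic
$$
h^{-k}\Big[\int\psi b_j(W_\eta-1_0)+Q\{\psi b_j(1_g-W_\eta)\}\Big] \tag{4.10}
$$
is observable when $b_j$ is supported in $B_4$. It equals $I_j(g)+Z_j(\eta)$, where
$$
Z_j(\eta)=h^{-k}D\{\psi b_j(1_g-W_\eta)\}.
$$

Choose a consistent $\hat g$ and a large constant $A$. Let $\mathcal A_j^\psi(\eta)$ be the point of $[I_j(\hat g)-A\rho,\,I_j(\hat g)+A\rho]$ nearest to (4.10). If $b_j$ is not supported in $B_4$, let it be $I_j(\hat g)$. Our estimators are obtained by two corrections:
$$
\tilde\theta_j=h^{-k}\int\hat gb_j,\qquad\theta'_j=\mathcal A^1_j(\tilde\theta),\qquad\hat I_j=\mathcal A_j^\psi(\theta').
$$
Here the superscript 1 means the weight $\psi\equiv1$, for which $I_j(g)=\theta_j$.

*A uniform bound for $Z_j$.* Write $i\sim j$ if the supports of $b_i$ and $b_j$ meet. Regard $Z_j$ as a smooth function of the boundedly many variables $(\eta_i-\theta_i)/\rho$, $i\sim j$, each ranging over $[-2A,2A]$. Set the other $\eta_i$ equal to $\theta_i$. Let $X_j$ be the $C^1$ norm of this function, summed over the two weights $\psi$ and 1. We claim that, for $hj$ within $O(h)$ of $B_3$,
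$$
EX_j^2\lesssim\rho^2/t. \tag{4.11}
$$

By (4.2), $|\nabla^i(G_\eta-g)|\lesssim h^{\gamma-i}$ for $i=0,1,2$. So Lemma 4.1 applies to $g$ and to vertical translates of $G_\eta$, if $h_1$ is small. A derivative of $W_\eta$ of order $l\ge1$ in our variables is a product of $l$ functions $b_i$ with
$$
M^{(l)}\{(G_\eta-y)/\rho\}=\int M^{(l+1)}(s)\,(1_{G_\eta-s\rho}-1_{G_\eta})\,ds .
$$
Thus $h^kZ_j$ and each of its derivatives are integrals in $s$ of discrepancies of the form in Lemma 4.1. In each case the weight is supported over a set of measure $O(h^k)$, and
$$
\Psi_0\lesssim1,\qquad\Psi_1\lesssim1/h,\qquad|\Delta|\lesssim\rho,\qquad|\nabla\Delta|\lesssim\rho/h .
$$
Since $\gamma\ge2$, we have $\rho^2/h^2\le\rho$. Hence $Z_j$ and each derivative have second moment $\lesssim h^{-2k}h^k\rho/N=\rho^2/t$. Sobolev's inequality, on a cube of bounded dimension, gives (4.11).

*Linearization.* Let $hj\in B_3$, $H=H(hj)$ and $\mathcal E_j=\{H\le h\}$. By Lemma 4.2 we may choose $A$ so that, on $\mathcal E_j$,
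$$
|I_i(\hat g)-I_i(g)|\le A\rho/2
$$
for both weights and all $i$ within a given bounded number of steps of $j$. The truncation intervals then contain the true values. So for $i\sim j$,
$$
|\theta_i'-\theta_i|\le\min(X_i,2A\rho),
$$
and hence
$$
|Z_j(\theta')-Z_j(\theta)|\lesssim\rho^{-1}X_j\sum_{i\sim j}X_i .
$$
The last truncation acts only if $|Z_j(\theta')|>A\rho/2$, and then moves the estimate by at most $|Z_j(\theta')|$. Its effect is therefore $\lesssim X_j^2/\rho$.

Put $r_j=\hat I_j-I_j(g)-Z_j(\theta)$. By (4.11), $E(|r_j|;\mathcal E_j)\lesssim\rho/t$. Off $\mathcal E_j$, truncation and Lemma 4.2 give $|r_j|\lesssim H^\gamma+X_j$. Now (4.3), (4.11), $P(\mathcal E_j^c)\lesssim1/t$ and the Cauchy–Schwarz inequality yield
$$
E|r_j|\lesssim\rho/t=(Nh^k)^{-1}.
$$
There are $O(h^{-k})$ indices, so the remainders contribute the second term of (4.4).

The main terms add up to a single discrepancy,
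$$
h^k\sum a_jZ_j(\theta)=D\Big\{\psi\Big(\sum a_jb_j\Big)(1_g-W_\theta)\Big\}.
$$
The function in braces is nonrandom. Lemma 4.1, with the same four bounds as above, shows that the second moment is $\lesssim\rho/N$. This proves (4.4).

Finally let $\psi\equiv1$. We have
$$
\hat G_h-\Pi_hg=\Pi_h(\hat g-g)+\sum(\hat I_i-\tilde\theta_i)b_i,\qquad|\hat I_i-\tilde\theta_i|\le A\rho,
$$
which gives the uniform $C^1$ bound. Given $x\in B_2$, take $hj$ nearest to $x$. Off $\mathcal E_j$, this formula shows that $\hat G_h-\Pi_hg$ and its gradient are $O(H^{\gamma-1})$ at $x$. On $\mathcal E_j$, we have $|\hat I_i-\theta_i|\le X_i$ for the boundedly many $i$ that contribute at $x$. The mean squares at $x$ are thus $\lesssim m(h)+h^{-2}\rho^2/t\lesssim m(h)$. This proves (4.5). $\square$

We now complete the proof of the theorem. Steps 1–3 give the upper bounds, and Steps 4–6 the lower bounds.

STEP 1 (Weighted volumes, $\gamma\ge2$). Since $\sum b_j=1$,
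$$
\int\psi1_g=\int\psi1_0+h^k\sum_{hj\in B_2}I_j(g).
$$
Apply (4.4) with $a_j=1$ and $h=h_*$. Both terms on its right side have order $N^{-\alpha_2}$.

STEP 2 (General $\Phi$, $1<\gamma\le2$). We use $J(\hat g)$, with $\hat g$ consistent. Put $\Delta=\hat g-g$ and $V(x)=\tilde F_p(x,g,\nabla g)$. Then
$$
J(\hat g)-J(g)=\int V\cdot\nabla\Delta+O\Big\{\int_{B_1}(|\Delta|+|\nabla\Delta|^2)\Big\}.
$$
The field $V$ is Hölder of order $\gamma-1$. Its mollification $V_0$ at scale $h_0$ satisfies $|V-V_0|\lesssim h_0^{\gamma-1}$ and $|\nabla V_0|\lesssim h_0^{\gamma-2}$. Integrating by parts in the term containing $V_0$, we obtain
$$
|J(\hat g)-J(g)|\lesssim\int_{B_2}\big(h_0^{\gamma-2}H^\gamma+h_0^{\gamma-1}H^{\gamma-1}+H^{2\gamma-2}\big)\,dx .
$$
The expectation is $\lesssim h_0^{2\gamma-2}\asymp N^{-\alpha_1}$.

STEP 3 (General $\Phi$, $\gamma>2$). We use
$$
\hat J=J(\hat G_{h_*})+\sum_{h_0\le h<h_*}\{J(\hat G_h)-J(\Pi_{2h}\hat G_h)\}.
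$$
If each $\hat G_h$ is replaced by $\Pi_hg$, this telescopes to $J(\Pi_{h_0}g)$. We have $\|\Lambda_g\|_{(\gamma-2)}\lesssim1$. So (4.1), (4.2) and orthogonality give
$$
J(\Pi_{h_0}g)-J(g)=\int(\Lambda_g-\Pi_{h_0}\Lambda_g)(\Pi_{h_0}g-g)+O(h_0^{2\gamma-2})=O(N^{-\alpha_1}).
$$

Put $e_h=\hat G_h-\Pi_hg$. By (4.1), the error of the summand at level $h$ is
$$
\int w_he_h+O\big(\|e_h\|^2_{H^1(B_2)}\big),\qquad w_h=\Lambda_{\Pi_hg}-\Pi_{2h}\Lambda_{\Pi_{2h}g}.
$$
The weight $w_h$ is nonrandom and is supported within $O(h)$ of $B_1$. It is $O(h^{\gamma-2})$, because by (4.2) each of $\Lambda_{\Pi_hg}$, $\Lambda_{\Pi_{2h}g}$ and $\Pi_{2h}\Lambda_g$ is within $O(h^{\gamma-2})$ of $\Lambda_g$.

Apply Lemma 4.3 with $\psi\equiv1$ and $a_j$ proportional to $h^{-k}\int w_hb_j$. The mean absolute error at level $h$ is
$$
\lesssim h^{\gamma-2}\{(h^\gamma/N)^{1/2}+(Nh^k)^{-1}\}+m(h)\lesssim(h^\gamma/N)^{1/2}+m(h).
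$$
The same argument, with the bounded weight $\Lambda_{\Pi_{h_*}g}$, bounds the error of the first term of $\hat J$ by a multiple of $N^{-\alpha_2}+m(h_*)$.

Now $\sum_{h\le h_*}(h^\gamma/N)^{1/2}\lesssim N^{-\alpha_2}$. If $\gamma<k+2$, then $\sum_{h\ge h_0}m(h)\lesssim N^{-1}h_0^{\gamma-2-k}\asymp N^{-\alpha_1}$. Otherwise this sum is $\lesssim N^{-1}(\log N)^2$. Hence
$$
E|\hat J-J(g)|\lesssim N^{-\alpha_1}+N^{-\alpha_2}.
$$

STEP 4 (Bodies for the lower bounds). We fix the grid arbitrarily and choose the body at random. Bounds on the resulting Bayes risk then apply to every distribution of $(U,\tau)$.

Take a point $(z_0,\nu_0)$ at which the expression in the relevant condition is nonzero. Start from coordinates with origin $z_0$ and $y$ axis $\nu_0$. Perturb them by a rotation uniform on an $r_0$-neighborhood of the identity, and by an independent translation uniform on a ball of radius $r_0$. Here $r_0$ is small and fixed. We reveal these random coordinates to the estimator. In them, the orientation $U$ of the grid has a bounded density with respect to the uniform distribution.

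Fix a smooth body $\{u_0\ge0\}$ with $u_0=-y$ for $|x|,|y|\le1$. Let $g$ be supported in $|x|\le1/2$, with $\|g\|_{(\gamma)}$ small. Adding to $u_0$ the product of $g(x)$ and a cutoff in $y$ replaces the flat face by the graph of $g$. The new body belongs to $\mathcal K$ if $L$ is large. Up to a known constant, its value of $\Phi$ is $J(g)$. From here on, $J$, $\tilde F$ and $\Lambda$ are defined without the factor $\psi_a$, and the integral is over $|x|\le1$.

Consider the $\asymp h^{-k}$ cubes $h(j+[0,1]^k)$ contained in $\{|x|\le r_0\}$. Let $\beta_j(x)=\beta(x/h-j)$, where $0\le\beta\le1$ is a nonzero smooth bump supported in $(0,1)^k$. Put $\rho=c_1h^\gamma$, with $c_1$ small.

STEP 5 [The bound $N^{-\alpha_1}$ under (C$_1$), for $\gamma<(d+3)/2$]. The Hessian in (C$_1$) annihilates $\nu_0$. So we may choose the $x_1$ axis so that $\tilde F_{p_1p_1}(x,0,0)$ has one sign and is bounded away from zero for $|x|\le r_0$. For $l=0,1$, consider the prior
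$$
g(x)=\rho\sum_j\beta_j(x)\sin(lx_1/h+\vartheta_j),
$$
where the $\vartheta_j$ are independent and uniform on $[0,2\pi]$. The distribution of $g(x)$ at a single point does not depend on $l$.

Suppose two vertices lie over the same cube, with $|y|\le\rho$. Their difference is $n^{-1}Uv$, where $0<|v|\lesssim nh$ and $|(Uv)_d|\le2n\rho$. The probability that such a $v$ exists is
$$
\lesssim\sum_{0<|v|\lesssim nh}n\rho/|v|\lesssim N\rho h^k .
$$
This is at most $1/2$ if $h=ch_0$ with $c$ small. When no such $v$ exists, each cube governs the color of at most one vertex. The cubes are independent, so the data have exactly the same distribution under the two priors.

Expand $\tilde F$ to second order about $(x,0,0)$, and average over the phases. The two prior means of $J$ differ by
$$
\frac{\rho^2}{4h^2}\sum_j\int\beta_j^2\,\tilde F_{p_1p_1}(x,0,0)\,dx+O(\rho^3/h^3),
$$
which has exact order $h^{2\gamma-2}$. By (4.1), each cube contributes $O\{h^k(\rho+\rho^2/h^2)\}$ to $J(g)-J(0)$. The prior standard deviations are therefore $O\{h^{k/2}(h^\gamma+h^{2\gamma-2})\}$. This is $o(h^{2\gamma-2})$, because $\gamma<2+k/2$. So every estimator has mean absolute error $\gtrsim h^{2\gamma-2}\asymp N^{-\alpha_1}$ under one of the priors.

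STEP 6 [The bound $N^{-\alpha_2}$ under (C$_2$), for $\gamma\ge2$]. Put $\kappa=c_1h^{\gamma-2}$. Let $g_0$ be $-\kappa|x|^2/2$ times a fixed cutoff that equals 1 for $|x|\le1/4$. Take
$$
g=g_0+\rho\sum_j\sigma_j\beta_j, \tag{4.12}
$$
with independent random signs $\sigma_j$. The bumps have disjoint supports, so $J(g)=\text{const}+\sum\sigma_js_j$, where
$$
s_j=\rho\int\Lambda_{g_0}\beta_j+O(h^{k+3\gamma-3}). \tag{4.13}
$$
(The quadratic terms do not depend on the signs.) By (C$_2$), $\Lambda_{g_0}$ has one sign and is bounded away from zero on $|x|\le r_0$, if $r_0$ and $c_1$ are small. Hence $|s_j|\asymp h^{\gamma+k}$. We show that, with probability bounded below, one of the bumps is invisible.

Put $q=(C_2/\kappa)^{k/d}$, with $C_2$ large. By Minkowski's convex body theorem there is a nonzero $v\in U\mathbb Z^d$ with
$$
|v_d|\le q,\qquad|v'|\le Cq^{-1/k}.
$$
The probability that some such $v$ has length at most $\epsilon q$ is
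$$
\lesssim\sum_{w\in\mathbb Z^d,\ 0<|w|\le\epsilon q}q^{-1}|w|^{-k}\lesssim\epsilon .
$$
Fix $\epsilon$ so that this is at most $1/2$. On the complementary event, if $C_2$ is large enough, then
$$
|v'/v_d|\le(2C/\epsilon)q^{-d/k}\le r_0\kappa/2 .
$$
Thus $x_*=v'/(\kappa v_d)$ satisfies $|x_*|\le r_0/2$, and $v$ is normal to the graph of $g_0$ at $z_*=(x_*,g_0(x_*))$.

As $z$ runs through the vertices, $v\cdot(z-z_*)$ stays in one coset of $n^{-1}\mathbb Z$. Given the rotation, the random translation makes this coset asymptotically uniform, since $n|v|\ge n$. So with conditional probability at least $1/3$, every vertex has $|v\cdot(z-z_*)|\ge1/(4n)$. In that case no vertex is within vertical distance $1/(4nq)$ of the tangent plane at $z_*$.

Over the cube containing $x_*$, the graph of $g$ is within $O(\kappa h^2+\rho)=O(h^\gamma)$ of that plane, for either sign. Moreover,
$$
nqh^\gamma\asymp nh^{\gamma-(\gamma-2)k/d}=(Nh^{\gamma+2k})^{1/d}.
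$$
Take $h=ch_*$ with $c$ small. Then, with probability at least $1/6$, there is a cube whose sign affects no color. Both this event and the cube are determined by the coordinates alone. The Bayes risk is therefore $\gtrsim h^{\gamma+k}\asymp N^{-\alpha_2}$.

Step 6 gives the lower bound in (a). Steps 5 and 6 together give that in (b). The lower bound in (c) follows from Step 5 when $\gamma<(d+3)/2$, and from Theorem 3.1(b) otherwise. $\square$

**PROOF OF THEOREM 3.1.** Let $Q'$ and $D'$ refer to $\mathcal G'$. In Steps 1 and 2 we use the charts chosen from $\hat K$, and $J$ and $\Lambda$ again include the factor $\psi_a$. In such a chart $\hat K$ is described by a consistent $\hat g$. Put $\Delta=g-\hat g$. By Lemma 4.2, $|\Delta|+|\nabla\Delta|^2\lesssim H^\gamma$, since $\gamma\ge2$.

STEP 1 (Weighted volumes). The error of (3.1) is $D'\{f(1_K-1_{\hat K})\}$, which has mean zero given $\mathcal G$. Split it using the partition of unity, and apply Lemma 4.1 conditionally on $\mathcal G$. Each valid chart contributes a second moment
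$$
\lesssim N^{-1}\int_{B_1}EH(x)^\gamma\,dx\lesssim N^{-1}h_0^\gamma\asymp N^{-2\alpha_3}.
$$

STEP 2 (General $\Phi$). Put $w=\Pi_{h_0}\Lambda_{\hat g}$, and estimate $J(g)$ by
$$
J(\hat g)+Q'\{w(1_g-1_{\hat g})\}.
$$
By (4.1) and (4.2), the conditional bias is
$$
\lesssim\|\Delta\|_{H^1(B_1)}^2+h_0^{\gamma-2}\int_{B_2}|\Delta| .
$$
Its expectation is $\lesssim h_0^{2\gamma-2}+m(h_0)\lesssim N^{-\alpha_1}+N^{-1}\log N$. This is $O(N^{-\alpha_3})$ when $\gamma\ge(d+3)/2$.

Since $\gamma\ge5/2$, the function $\Lambda_{\hat g}$ is Hölder of order $1/2$, and so $|\nabla w|\lesssim h_0^{-1/2}$. Consistency implies $|\Delta|\lesssim1/n\lesssim h_0$ on $B_2$. Thus $|\nabla w|^2\Delta^2\lesssim|\Delta|$. Lemma 4.1 now bounds the expected conditional variance by a multiple of $N^{-2\alpha_3}$, as in Step 1. This proves (a).

STEP 3 (The lower bound). Use the random coordinates of Step 4 above and the prior (4.12), but now with $g_0$ independent of $h$. If (C$_2$) holds, take $g_0=0$. Otherwise choose the axes as in Step 5, and let $g_0$ be a cutoff of $\kappa x_1^2/2$, with $\kappa$ small and fixed. In both cases $\Lambda_{g_0}$ has one sign and is bounded away from zero on $|x|\le r_0$, for small $r_0$. So $|s_j|\asymp h^{\gamma+k}$ in (4.13).

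Because of the random translation, each design point lies in the band $\{|x|\le r_0,\ |y-g_0(x)|\le\rho\}$ with probability $O(\rho)$. The expected number of design points in the band is therefore $O(N\rho)=O\{t(h)h^{-k}\}$. Take $h=ch_0$ with $c$ small. With probability at least $1/2$, the band is then empty over at least half of the cubes.

The signs on those cubes are independent of the data and of the other signs. By symmetry and Khintchine's inequality, the conditional mean absolute error of any estimator is at least a constant multiple of
$$
\Big(\sum_{\text{empty cubes}}s_j^2\Big)^{1/2}\asymp h^{\gamma+k/2}\asymp N^{-\alpha_3}.
$$
This proves (b). $\square$

## References

ARIAS-CASTRO, E., PATEIRO-LÓPEZ, B. and RODRÍGUEZ-CASAL, A. (2016). Minimax estimation of the volume of a set with smooth boundary. arXiv:1605.01333.

BÁRÁNY, I. and MATOUŠEK, J. (2005). The randomized integer convex hull. *Discrete Comput. Geom.* **33** 3–25.

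BICKEL, P. J., KLAASSEN, C. A. J., RITOV, Y. and WELLNER, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins Univ. Press, Baltimore.

BRANDOLINI, L., HOFMANN, S. and IOSEVICH, A. (2003). Sharp rate of average decay of the Fourier transform of a bounded set. *Geom. Funct. Anal.* **13** 671–680.

CHENG, Z., LEBOWITZ, J. L. and MAJOR, P. (1994). On the number of lattice points between two enlarged and randomly shifted copies of an oval. *Probab. Theory Related Fields* **100** 253–268.

COEURJOLLY, D., LACHAUD, J.-O. and ROUSSILLON, T. (2012). Multigrid convergence of discrete geometric estimators. In *Digital Geometry Algorithms* 395–424. Springer, Dordrecht.

DAUBECHIES, I. (1992). *Ten Lectures on Wavelets.* SIAM, Philadelphia.

GAYRAUD, G. (1997). Estimation of functionals of density support. *Math. Methods Statist.* **6** 26–46.

GILES, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* **56** 607–617.

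HALL, P. and RAIMONDO, M. (1997). Approximating a line thrown at random onto a grid. *Ann. Appl. Probab.* **7** 648–665.

HALL, P. and RAIMONDO, M. (1998). On global performance of approximations to smooth curves using gridded data. *Ann. Statist.* **26** 2206–2217.

KENDALL, D. G. (1948). On the number of lattice points inside a random oval. *Quart. J. Math.* **19** 1–26.

KIM, J.-C. and KOROSTELEV, A. (2000). Estimation of smooth functionals in image models. *Math. Methods Statist.* **9** 140–159.

KOROSTELEV, A. P. and TSYBAKOV, A. B. (1993). *Minimax Theory of Image Reconstruction. Lecture Notes in Statist.* **82**. Springer, New York.

SCHLIE, S. (2026). On the randomized lattice-point count problem. arXiv:2611.16769.
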